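# Scaling Bandits with Bounded Pull Regret: The Exact Trade-off Between the Two Regrets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Scaling Multi-Armed Bandit (S-MAB), a forecaster seeks the largest set of top arms whose average reward exceeds a target. Pull regret measures errors in the number of arms played, and standard regret measures errors in their choice. Fouché, Komiyama and Böhm stated an $O(\log T)$ bound for each. We determine exactly which pairs of leading constants are achievable. The optimal pairs form an explicit polygonal curve, and one algorithm with one parameter attains every point of it. At one end of the curve, the pull regret is bounded uniformly in time and the standard regret has the best possible constant. At the other end, the roles are exchanged. We also prove that Scaling Thompson Sampling, for which the logarithmic bound was stated, has at least polynomial pull regret on an open set of instances.

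**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Regret bounds.

**KEYWORDS:** Bandit Algorithms; Multiple Plays; Pull Regret; Asymptotic Optimality

## 1 INTRODUCTION

### 1.1 Motivation

A multiple-play bandit algorithm is normally told how many arms to play. In the S-MAB problem of Fouché, Komiyama and Böhm [7], it must learn this number as well. Each play has a cost, and the aim is to play as many top arms as possible while their mean reward stays above a target $\eta$.

**Example 1 (Monitoring).** *Three sensors give a useful reading with probabilities $0.9$, $0.45$ and $0.1$. The operator wants more than $70\%$ of all readings to be useful, so she should read only the first sensor. To be sure of this, she must verify that neither of the others exceeds $0.5$. She can read a doubtful sensor together with the first one, which incurs pull regret. She can also read it instead of the first one, which incurs standard regret.*

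The same information can thus be paid for in two ways. The main theorem of [7], Theorem 4.3, states that both regrets are $O(\log T)$, with unspecified constants and no lower bound. Three questions remain.

**Q1: Necessity.** Must the pull regret grow with $T$?

**Q2: Trade-off.** For a given amount of one regret, how small can the other be?

**Q3: Attainment.** Can a simple algorithm achieve this without knowing the instance or the horizon?

### 1.2 Contributions

**We reduce the pull regret from logarithmic to bounded.** Our bound is $O(K\log K/\Delta^2)$ for all $T$, where $K$ is the number of arms and $\Delta$ is the efficiency gap. This is optimal in the worst case up to the factor $\log K$. The standard regret stays logarithmic, with the best constant compatible with bounded pull regret.

**We find the whole trade-off in closed form.** We prove a lower bound for all consistent algorithms. Our algorithm, Widen-or-Swap (WoS), matches it at every point and on every instance.

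**We correct the earlier guarantee.** Scaling Thompson Sampling (S-TS) [7] does not always have logarithmic pull regret. In Example 1, its pull regret grows faster than $T^{0.79}$. Other instances give exponents arbitrarily close to $1$.

## 2 RELATED WORK

The closest work is [7], from which we take the model and both regrets. Our proofs use none of its results. Its follow-up [12] concerns changing environments. We know of no earlier lower bound or bounded-regret guarantee for the S-MAB.

For a fixed number of plays, the optimal regret constant is due to Anantharam et al. [1], and Thompson Sampling attains it [13]. Luedtke et al. [16] treat a known budget. The principle that exploration should displace only the weakest selected arm comes from this literature. Our randomized swap is the exploration step of the PIE algorithm [3]. Our test for insufficient sampling follows KL-UCB [8] and DMED [11], and its analysis follows [15, Chapter 10].

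In structured bandits, the optimal constant for a single regret is the value of an optimization problem [10], which general algorithms solve or track [2, 4, 6]. Our lower bound starts from the same change of measure [9, 14]. We then solve the resulting two-objective problem explicitly. First-order optimality alone would give $o(\log T)$ at the ends of the curve, where we obtain $O(1)$.

Degenne et al. [5] obtain bounded regret from free side observations. Their lower bound assigns these observations to the worst arms first. In the S-MAB, an additional arm is free of standard regret only if all better arms are played with it, which leads to a different allocation. Qin and Russo [17] also trace a frontier with one parameter, in their case between regret and experiment length.

## 3 SCALING BY WIDENING AND SWAPPING

### 3.1 Problem Definition

There are $K\ge2$ independent Bernoulli arms with unknown means $\mu_i\in[0,1]$, and a known target $\eta\in(0,1)$. In round $t$, the forecaster plays a nonempty set $I(t)\subseteq[K]$ of size $L_t$ and observes the reward of each arm in it. We write $N_i(t)$ and $\hat\mu_i(t)$ for the number of plays and the empirical mean of arm $i$ before round $t$.

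For $x\in\mathbb R^K$, let $A_L(x)$ be the average of its $L$ largest coordinates. It is nonincreasing in $L$ and nondecreasing in $x$. As in [7], an *instance* has distinct means, satisfies $A_1(\mu)>\eta$, and has a positive gap
$$\Delta=\min_{L\in[K]}|A_L(\mu)-\eta|.$$
For the analysis, we label the arms so that $\mu_1>\dots>\mu_K$. The optimal number of plays, called $L^*$ in [7], is
$$m=\max\{L:A_L(\mu)>\eta\}.$$
The two regrets are
$$\mathrm{PReg}(T)=\sum_{t=1}^T|L_t-m|,\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Big(\sum_{i\le L_t}\mu_i-\sum_{i\in I(t)}\mu_i\Big).$$
We write $d(p,q)$ for the Bernoulli Kullback–Leibler divergence and $x_+=\max(x,0)$.

### 3.2 Widen-or-Swap (WoS)

WoS maintains an estimate $S_t$ of the optimal set, and a threshold $\theta_t$ that an outside arm would have to exceed to change this set. It explores an outside arm until there is enough evidence that the arm's mean is below $\theta_t$. It has two moves:

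1. A *prefix round* plays an initial segment of the current ranking, possibly wider than $S_t$.
2. A *swap round* replaces the last arm of $S_t$ by an outside arm.

A parameter $h\in[0,\infty]$ limits exploration by the first move. Let $W_j(t)\le N_j(t)$ count the plays of $j$ in prefix rounds before $t$, and let
$$f(t)=\log t+2\log(1+\log t).$$

**Algorithm 1: WoS($h$).** Round 1 plays all arms and counts as a prefix round. In each round $t\ge2$:

1. Rank the arms by decreasing $u_i(t)=\hat\mu_i(t)+\sqrt{\log K/(2N_i(t))}$, with a fixed rule for ties.
2. Let $\ell_t$ be the largest $L$ with $A_L(u(t))>\eta$, or $1$ if there is none. Let $S_t$ be the first $\ell_t$ arms.
3. Set $\theta_t=\min\big\{\min_{i\in S_t}u_i(t),\ (\ell_t+1)\eta-\sum_{i\in S_t}u_i(t)\big\}$.
4. For $j\notin S_t$, set $a_j(t)=f(t)/d(\hat\mu_j(t),\theta_t)$. Define
$$U_t=\{j\notin S_t:N_j(t)<a_j(t)\},$$
$$V_t=\{j\notin S_t:W_j(t)<\min(a_j(t),hf(t))\}.$$
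5. If $U_t\setminus V_t\neq\emptyset$, then with probability $1/2$ **swap**: play $S_t$ with its last arm replaced by a uniformly random arm of $U_t\setminus V_t$.
6. If no swap is made, play the shortest **prefix** of the ranking that contains $S_t\cup V_t$.

**Computational complexity.** A round needs one sort and $O(K)$ further operations. The memory is $O(K)$.

## 4 THEORETICAL ANALYSIS

Section 4.1 defines the trade-off curve. Section 4.2 derives the main theorem from four lemmas, whose proofs are in Section 7. Section 8 lists the standard inequalities we use.

### 4.1 Preliminaries

If $m<K$, put
$$\tau=(m+1)\eta-\sum_{i\le m}\mu_i,\qquad\theta=\min(\mu_m,\tau).$$
An outside arm with mean above $\mu_m$ would enter the top $m$. One with mean above $\tau$ would make $m+1$ plays feasible. By the definition of $m$, we have $\mu_{m+1}<\theta<\eta$.

Write $g_i=\mu_m-\mu_i$ for every $i$, and $n_j=1/d(\mu_j,\theta)$ for $j>m$. Then $n_{m+1}>\dots>n_K>0$. For $h\in[0,\infty]$, define
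$$P(h)=\sum_{j>m}\min(n_j,h),\qquad R(h)=\sum_{j>m}g_j\,(n_j-h)_+.\tag{1}$$
Both are zero if $m=K$.

**Definition 4.1.** An algorithm is *consistent* if $\mathbb E[\mathrm{Reg}(T)+\mathrm{PReg}(T)]=o(T^a)$ on every instance and for every $a>0$.

### 4.2 Regret Bounds

**Theorem 4.2 (Optimal trade-off).** *Fix any instance.*

*(i) For every $h\in[0,\infty]$, WoS($h$) satisfies*
$$\mathbb E[\mathrm{PReg}(T)]\le P(h)\log T+O\big((\log T)^{2/3}\big),$$
$$\mathbb E[\mathrm{Reg}(T)]\le R(h)\log T+O\big((\log T)^{2/3}\big).$$

*(ii) For every $T$, WoS($0$) satisfies*
$$\mathbb E[\mathrm{PReg}(T)]\le K+\frac1{\Delta^2}\Big(\frac{16K\log(eK)}{m+1}+6m\Big).\tag{2}$$
*WoS($\infty$) satisfies $\sup_T\mathbb E[\mathrm{Reg}(T)]<\infty$.*

*(iii) For every $h\in[0,\infty]$, there is $\lambda_h>0$ such that every consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]+\lambda_h\,\mathbb E[\mathrm{PReg}(T)]}{\log T}\ge R(h)+\lambda_hP(h).$$

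By (i) and (iii), the pair $(\mathbb E[\mathrm{PReg}(T)],\mathbb E[\mathrm{Reg}(T)])/\log T$ of WoS($h$) converges to $(P(h),R(h))$.

Conversely, let $(p,r)$ be a limit point of this pair for any consistent algorithm. If $p<P(\infty)$, then $p=P(h)$ for some $h$, and (iii) gives $r\ge R(h)$. Otherwise $p\ge P(\infty)$ and $r\ge0=R(\infty)$. Hence **the curve (1) is exactly the Pareto frontier**. In Example 1, its vertices are approximately $(0,\,92.0)$, $(5.4,\,88.6)$ and $(202.4,\,0)$.

We start with two properties of the algorithm. Suppose $\ell_t<K$. Then
$$\hat\mu_j(t)<u_j(t)\le\theta_t\le\eta\qquad\text{for all }j\notin S_t.\tag{3}$$
The middle inequality follows from the ranking and from $A_{\ell_t+1}(u(t))\le\eta$. For the last one, if $A_{\ell_t}(u(t))>\eta$, the second term defining $\theta_t$ is below $\eta$. Otherwise the first term is at most $\eta$.

Define $v_i(t)=\max(u_i(t),\theta_t)$. This equals $u_i(t)$ on $S_t$ and $\theta_t$ elsewhere. The definition of $\theta_t$ therefore gives
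$$A_{\ell_t+1}(v(t))\le\eta\qquad\text{if }\ell_t<K.\tag{4}$$

**Lemma 4.3 (Estimation errors).** *For all $h$, all arms $i$ and all $x>0$,*
$$\mathbb E\sum_{t\ge2}\mathbf 1\{i\in S_t,\ u_i(t)>\mu_i+x\}\le\frac{4\log(eK)}{x^2},$$
$$\mathbb E\sum_{t\ge2}\mathbf 1\{v_i(t)<\mu_i-x\}\le\frac3{2x^2}.$$

Fix $\varepsilon>0$. Arm $i$ is *accurate* at time $t$ if both $\hat\mu_i(t)$ and $u_i(t)$ are within $\varepsilon$ of $\mu_i$. A round $t\ge2$ is

- *perfect* if all arms are accurate;
- *quiet* if $S_t=[m]$ and $U_t=V_t=\emptyset$, in which case it plays $[m]$.

All other rounds, including round 1, are *exceptional*. Let $Z$ be their number over the infinite horizon.

**Lemma 4.4 (Exceptional rounds).** *There are $\varepsilon_0,C_0,C_1>0$, depending only on $(\mu,\eta)$, such that the following holds for $\varepsilon\le\varepsilon_0$ and $\delta=C_1\varepsilon$. First, $\mathbb E[Z]\le C_0/\varepsilon^2$. Second, in every perfect round the ranking is correct, $S_t=[m]$, and*
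$$|a_j(t)-n_jf(t)|\le\delta f(t)\qquad\text{for all }j>m.\tag{5}$$

**Lemma 4.5 (Allocation).** *Let $\varepsilon\le\varepsilon_0$ and $j>m$. Let $Y_j(T)$ count the perfect swap rounds up to $T$ that bring in arm $j$. Then*
$$W_j(T+1)\le\min(n_j,h)f(T)+K\big(2\delta f(T)+Z+1\big),$$
$$Y_j(T)\le(n_j+\delta-h)_+f(T)+1.$$

For the lower bound, let $G_k=\sum_{r=1}^kg_{m+r}$ and $k(s)=|\{j>m:n_j>s\}|$.

**Lemma 4.6 (Cost of exploration).** *For every $\lambda>0$, every consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)+\lambda\,\mathrm{PReg}(T)]}{\log T}\ge\int_0^\infty\min\big(\lambda k(s),G_{k(s)}\big)\,ds.$$

**Proof of Theorem 4.2.**

*Part (i).* An exceptional round adds at most $K$ to each regret, and a quiet round adds nothing. A perfect prefix round plays $[j]$ for some $j\ge m$, so it has pull regret $j-m$ and no standard regret. A perfect swap round plays $[m-1]\cup\{j\}$, so it has standard regret $g_j$ and no pull regret. Thus
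$$\mathrm{PReg}(T)\le KZ+\sum_{j>m}W_j(T+1),\qquad\mathrm{Reg}(T)\le KZ+\sum_{j>m}g_jY_j(T).\tag{6}$$
By Lemmas 4.4 and 4.5, the expectations exceed $P(h)f(T)$ and $R(h)f(T)$ by at most $O(\varepsilon f(T)+\varepsilon^{-2})$. The algorithm does not depend on $\varepsilon$, so for large $T$ we may take $\varepsilon=(\log T)^{-1/3}$.

*Part (ii).* If $h=\infty$, then $U_t\subseteq V_t$ and no swap occurs. By (6) with $\varepsilon=\varepsilon_0$, we get $\mathbb E[\mathrm{Reg}(T)]\le KC_0/\varepsilon_0^2$.

If $h=0$, then $V_t=\emptyset$ and $L_t=\ell_t$ for all $t\ge2$. Round 1 costs at most $K$. We treat the two directions of error separately.

Suppose $\ell_t=\ell>m$. The sum $\sum_{i\le L}(\mu_i-\eta)$ is positive at $L=m$ and at most $-(m+1)\Delta$ at $L=m+1$. Hence $\mu_j-\eta\le-(m+1)\Delta$ for all $j>m$, and
$$\sum_{i\in S_t}\mu_i\le\sum_{i\le\ell}\mu_i\le\ell\eta-(\ell-m)(m+1)\Delta.$$
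Since $\ell\ge2$, we also have $\sum_{i\in S_t}u_i(t)>\ell\eta$. Subtracting, and using $\ell\le(\ell-m)(m+1)$, gives
$$(\ell_t-m)_+\le\frac2{(m+1)\Delta}\sum_{i\in S_t}\big(u_i(t)-\mu_i-\Delta/2\big)_+.\tag{7}$$

Suppose $\ell_t<m$. By (4), $A_m(v(t))\le\eta$, so $\sum_{i\le m}(\mu_i-v_i(t))\ge m\Delta$. Since $m-\ell_t\le m$, this gives
$$(m-\ell_t)_+\le\frac2\Delta\sum_{i\le m}\big(\mu_i-v_i(t)-\Delta/2\big)_+.\tag{8}$$

Now write $(y-\Delta/2)_+=\int_{\Delta/2}^\infty\mathbf 1\{y>x\}\,dx$, sum over $t$, and apply Lemma 4.3. In expectation, each arm contributes at most $8\log(eK)/\Delta$ to the sums in (7), and at most $3/\Delta$ to those in (8). This proves (2).

*Part (iii).* The case $m=K$ is trivial. Otherwise,
$$P(h)=\int_0^hk(s)\,ds,\qquad R(h)=\int_h^\infty G_{k(s)}\,ds.$$
Let $\kappa=\max(k(h),1)$ and $\lambda_h=G_\kappa/\kappa>0$. The ratio $G_k/k$ increases with $k$.

For $s<h$, either $k(s)=0$ or $k(s)\ge\kappa$, so the minimum in Lemma 4.6 equals $\lambda_hk(s)$. For $s>h$, we have $k(s)\le\kappa$, so it equals $G_{k(s)}$. The integral is therefore $\lambda_hP(h)+R(h)$. □

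### 4.3 Base Bandits and the Size of the Constant

Theorem 4.3 of [7] is formulated for a *base bandit*, which receives a size and chooses the arms. Bounded pull regret is compatible with such a component. Call a base bandit *logarithmic* if, for any adaptive choice of sizes, the expected number of its first $T$ choices that are not top sets is $O(\log T)$.

**Corollary 4.7.** *Modify WoS($0$) so that each round $t\ge2$ is handed, with probability $1/2$, to a base bandit with size $\ell_t$. For any base bandit, the expected pull regret is at most twice the bound (2). If the base bandit is logarithmic, then $\mathbb E[\mathrm{Reg}(T)]=O(\log T)$.*

*Proof.* The selection probabilities behind Lemma 7.1 are halved. Hence the bounds of Lemma 4.3 and the bound on $\mathbb E[Z]$ at most double. Since $L_t=\ell_t$ still holds, (7) and (8) give the first claim.

For the second, the rounds of the base bandit cost $O(\log T)$. The other rounds cost at most $KZ+\sum_jg_jY_j(T)$, and (5) gives $Y_j(T)\le(n_j+\delta)f(T)+1$. □

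The next result shows that the worst-case order of (2) can be improved by at most a factor $\log K$.

**Proposition 4.8.** *Let $\eta=1/2$, $0<\rho\le1/20$ and $T_0=\lfloor(K-1)/(150\rho^2)\rfloor$. Every algorithm has $\mathbb E[\mathrm{PReg}(T_0)]\ge T_0/9$ on some instance with $\Delta\ge\rho/2$.*

## 5 COMPARISON WITH SCALING THOMPSON SAMPLING

We recall S-TS from [7, Section 3.2]. It starts with $L_1=K$. In each round, it draws $\xi_i(t)$ from the Beta posterior of each arm under a uniform prior, and plays the $L_t$ arms with the largest draws. With the updated statistics, it computes the average $\hat\eta_t$ of the empirical means over $I(t)$, and the indices
$$b_i=\max\{q:N_i\,d(\hat\mu_i,q)\le\log((t+1)/N_i)\}.$$
Let $b^{(L)}$ be the $L$-th largest index. The size stays in $[K]$ and changes as follows:

- If $\hat\eta_t\le\eta$, it decreases by one.
- If $\hat\eta_t>\eta$ and $L_t\hat\eta_t+b^{(L_t+1)}>(L_t+1)\eta$, it increases by one.
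- Otherwise it is unchanged.

**Theorem 5.1 (Polynomial pull regret of S-TS).** *Consider an instance with means in $(0,1)$, $m\le K-2$ and $\tau<\mu_m$. Let*
$$\alpha=\frac{d(\mu_{m+2},\mu_{m+1})}{d(\mu_{m+2},\tau)}\in(0,1).$$
*For every $\beta<\alpha$, S-TS satisfies $\mathrm{PReg}(T)/T^\beta\to\infty$, almost surely and in expectation.*

The scaling rule keeps trying size $m+1$ until arm $m+2$ has been distinguished from $\tau$. In those rounds, Thompson Sampling only needs to distinguish this arm from the closer value $\mu_{m+1}$, but it explores at a rate logarithmic in the number of such rounds. Polynomially many of them are therefore needed. The proof is in Section 7.6.

In Example 1, $\alpha=d(0.1,0.45)/d(0.1,0.5)>0.79$. In general, $\alpha\to1$ as $\mu_{m+1}\uparrow\tau$.

The logarithmic bound stated for S-TS in [7] (Theorem 4.3 with Remark 1) thus fails on these instances. The gap in that argument is in the bound on its term (D), which treats the $(m+1)$-th largest index as if it always belonged to arm $m+1$. WoS avoids the problem because it directly explores the arms that lack evidence.

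## 6 CONCLUSION

The optimal logarithmic regret rates of the static S-MAB are given by the curve (1), and WoS attains all of them. Either regret can be bounded while the other has its optimal constant. Unless all arms should be played, no consistent algorithm bounds both.

A factor $\log K$ remains between (2) and Proposition 4.8. Our results are theoretical and do not cover changing environments.

## 7 PROOFS

We generate the rewards in advance as a table, so that the $n$-th play of arm $i$ returns $X_{i,n}$. The table is independent of the algorithm's randomization. Let $\hat\mu_{i,n}$ be the mean of the first $n$ entries for arm $i$, and let $r_n=\sqrt{\log K/(2n)}$. An arm is *active* in round $t$ if it belongs to $S_t\cup U_t\cup V_t$.

### 7.1 Proof of Lemma 4.3

**Lemma 7.1.** *Fix $i$ and $n$, and condition on the table. The expected number of rounds $t\ge2$ is*

- *at most $2$ for those with $i\in S_t$ and $N_i(t)=n$;*
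- *at most $2K$ for those with $i$ active and $N_i(t)=n$;*
- *at most $2$ for those with $i\in V_t$ and $W_i(t)=n$.*

*Proof.* Given the table and the past, each such round increases the relevant counter with probability at least $1/2$, $1/(2K)$ and $1/2$, respectively. A counter leaves the value $n$ at most once. □

**First bound.** We have $r_n\le x/2$ for $n\ge2\log K/x^2$. By Lemmas 7.1 and 8.1, the expectation is at most
$$2\sum_{n\ge1}\Pr[\hat\mu_{i,n}+r_n>\mu_i+x]\le2\Big(\frac{2\log K}{x^2}+\sum_{n\ge1}e^{-nx^2/2}\Big)\le\frac{4\log(eK)}{x^2}.$$

**Second bound.** The event $v_i(t)<\mu_i-x$ implies $u_i(t)<\mu_i-x$. The rounds in which $i$ is active therefore contribute at most
$$2K\sum_{n\ge1}e^{-2n(x+r_n)^2}\le2\sum_{n\ge1}e^{-2nx^2}\le\frac1{x^2}.$$

If $i$ is inactive, then (3) and $i\notin U_t$ give
$$\hat\mu_i(t)<\theta_t<\mu_i-x,\qquad N_i(t)\,d(\hat\mu_i(t),\theta_t)\ge f(t).$$
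For $p\le q\le\mu_i$, direct expansion gives $d(p,\mu_i)\ge d(p,q)+d(q,\mu_i)$. Together with Pinsker's inequality, this shows that $n=N_i(t)$ satisfies
$$\hat\mu_{i,n}<\mu_i,\qquad n\,d(\hat\mu_{i,n},\mu_i)\ge f(t)+2nx^2.$$
By Lemma 8.1 and a union bound over $n$, this has probability at most $e^{-f(t)}/(2x^2)$. Finally,
$$\sum_{t\ge2}e^{-f(t)}\le\int_1^\infty\frac{dt}{t(1+\log t)^2}=1.$$
The two contributions add up to $3/(2x^2)$. □

### 7.2 Proof of Lemma 4.4

Here $C$ denotes constants that depend only on $(\mu,\eta)$. Choose $\varepsilon_0<\Delta$ with $2\varepsilon_0<\min_{i<K}(\mu_i-\mu_{i+1})$. Call a round $t\ge2$ *good* if every active arm is accurate and $v_i(t)\ge\mu_i-\varepsilon$ for all $i$. Perfect rounds are good and have the correct ranking.

**Good rounds have $S_t=[m]$.** For $i\in S_t$ and $j\notin S_t$,
$$\mu_j\le\theta_t+\varepsilon\le u_i(t)+\varepsilon\le\mu_i+2\varepsilon.$$
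This forces $\mu_j<\mu_i$, so $S_t=[\ell_t]$. If $\ell_t>m$, accuracy gives $A_{\ell_t}(\mu)>\eta-\varepsilon$. If $\ell_t<m$, then (4) gives $A_{\ell_t+1}(\mu)\le\eta+\varepsilon$. Both contradict $\varepsilon<\Delta$.

**Sampling targets.** Let $m<K$. In a good round, it follows that $|\theta_t-\theta|\le K\varepsilon$. If $\mu_j>0$, the function $1/d$ is Lipschitz near $(\mu_j,\theta)$, because $\mu_j<\theta<1$. If $\mu_j=0$, then $\hat\mu_j(t)=0$ and $1/d(0,\cdot)$ is Lipschitz near $\theta$.

After decreasing $\varepsilon_0$ if necessary, the inequality in (5) therefore holds for every accurate arm $j>m$ in every good round. This proves the claims about perfect rounds.

**Rounds that are not good.** Let $\nu$ be the largest $n$ such that some arm is inaccurate after $n$ plays, or $0$ if there is none. It is a function of the table. For $n\ge2\log K/\varepsilon^2$, Lemma 8.1 gives $\Pr[\nu\ge n]\le2Ke^{-n\varepsilon^2/2}$. Hence $\mathbb E[\nu]\le C/\varepsilon^2$.

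An inaccurate arm has $N_i(t)\le\nu$. By Lemmas 7.1 and 4.3, the expected number of rounds that are not good is at most
$$1+2K^2\,\mathbb E[\nu]+\frac{3K}{2\varepsilon^2}.$$

**Good exceptional rounds.** Such a round is not perfect, so some arm $k$ is inaccurate. This arm is inactive. By (3),
$$f(t)\le N_k(t)\,d(\hat\mu_k(t),\theta_t)\le\nu\,d(0,\eta).$$
The round is not quiet either, so there is some $j\in U_t\cup V_t$. This arm is accurate, which gives $a_j(t)\le(n_j+\delta)f(t)\le C\nu$.

Thus either $j\in U_t$ and $N_j(t)<C\nu$, or $j\in V_t$ and $W_j(t)<C\nu$. By Lemma 7.1, the expected number of these rounds given the table is at most $K(2K+2)C\nu$. Adding the two counts gives $\mathbb E[Z]\le C_0/\varepsilon^2$. □

### 7.3 Proof of Lemma 4.5

**Prefix rounds.** Put $c_j=\min(n_j,h)$, $c_{K+1}=0$ and $W_{K+1}\equiv0$. The sequence $c_j$ is nonincreasing.

For $j>m$, the difference $W_j-W_{j+1}$ can increase only in an exceptional round or in a perfect prefix round that plays exactly $[j]$. Let $s\le T$ be the last round of the second kind. Since the prefix is the shortest possible, $j\in V_s$ and $j+1\notin V_s$. By (5),
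$$W_j(s)\le(c_j+\delta)f(s),\qquad W_{j+1}(s)\ge(c_{j+1}-\delta)f(s).$$
Consequently,
$$W_j(T+1)-W_{j+1}(T+1)\le(c_j-c_{j+1}+2\delta)f(T)+1+Z.$$
This also holds if no such $s$ exists. Summing over the indices $j,\dots,K$ proves the first bound.

**Swap rounds.** If $Y_j(T)>0$, let $s$ be the last round that it counts. Since $j\in U_s$, we have $W_j(s)\le N_j(s)<a_j(s)$. Since $j\notin V_s$, it follows that $W_j(s)\ge hf(s)$. By (5),
$$Y_j(T)-1\le N_j(s)-W_j(s)\le(n_j+\delta-h)f(s)\le(n_j+\delta-h)_+f(T).\qquad\square$$

### 7.4 Proof of Lemma 4.6

**Each outside arm must be sampled.** Fix $j>m$, and obtain $\mu'$ from $\mu$ by replacing $\mu_j$ with $y\in(\theta,1)$. For all but finitely many $y$, this is an instance. Its optimal set is not $[m]$, because $y>\mu_m$ or $y>\tau$.

Let $F$ be the fraction of the first $T$ rounds with $I(t)=[m]$. On a fixed instance, each round that does not play the optimal set adds at least a positive constant to $\mathrm{Reg}+\mathrm{PReg}$. Consistency thus gives $\mathbb E_\mu[F]\to1$ and $\mathbb E_{\mu'}[F]=o(T^{a-1})$ for all $a>0$.

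Apply Lemma 8.2 together with $d(p,q)\ge p\log(1/q)-\log2$. Letting $a\downarrow0$ and $y\downarrow\theta$ gives
$$\liminf_{T\to\infty}\frac{\mathbb E_\mu[N_j(T+1)]}{\log T}\ge n_j.\tag{9}$$

**Each sample has a price.** For $1\le k\le K-m$, define
$$w_{m+k}=\min(\lambda k,G_k)-\min(\lambda(k-1),G_{k-1})\ge0.$$
We claim that every set $I$, with $L=|I|$ and $J=I\setminus[m]$, satisfies
$$\sum_{i\le L}\mu_i-\sum_{i\in I}\mu_i+\lambda|L-m|\ge\sum_{j\in J}w_j.\tag{10}$$

Let $q=(L-m)_+$, so that $q\le|J|$. We have $g_1<\dots<g_m=0$ and $|I\cap[m]|\le\min(L,m)$. Hence $\sum_{i\in I\cap[m]}g_i\ge\sum_{i\le\min(L,m)}g_i$, and
$$\sum_{i\le L}\mu_i-\sum_{i\in I}\mu_i=\sum_{i\in I}g_i-\sum_{i\le L}g_i\ge\sum_{j\in J}g_j-G_q.$$

The sequence $H(k)=(G_k-\lambda k)_+$ is convex and nonnegative, with $H(0)=0$. Its increments are therefore nonnegative and nondecreasing. They equal $g_{m+k}-w_{m+k}$, so
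$$G_q-\lambda q\le H(q)\le H(|J|)\le\sum_{j\in J}(g_j-w_j).$$
The last two displays and $|L-m|\ge q$ prove (10).

Sum (10) over the rounds and apply (9). The limit inferior in the lemma is at least
$$\sum_{j>m}w_jn_j=\int_0^\infty\sum_{r=1}^{k(s)}w_{m+r}\,ds=\int_0^\infty\min\big(\lambda k(s),G_{k(s)}\big)\,ds.\qquad\square$$

### 7.5 Proof of Proposition 4.8

We first allow ties. Let $\mu^{(1)}=(\frac12+\rho,\frac12-5\rho,\dots,\frac12-5\rho)$. For $j\ge2$, obtain $\mu^{(j)}$ by raising coordinate $j$ to $\frac12+\rho$. All these vectors have gap $\rho$. The optimal size is $1$ for $\mu^{(1)}$ and $2$ for the others.

Suppose that $\mathbb E[\mathrm{PReg}(T_0)]<T_0/8$ for all of them. Under $\mu^{(1)}$, the expected total number of plays is then below $9T_0/8$. Some $j\ge2$ thus has $\mathbb E[N_j(T_0+1)]<9T_0/(8(K-1))$. Moreover,
$$d\big(\tfrac12-5\rho,\tfrac12+\rho\big)\le\frac{36\rho^2}{1/4-\rho^2}\le150\rho^2.$$
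So the left side of Lemma 8.2 for the pair $(\mu^{(1)},\mu^{(j)})$ is below $9/8$.

The fraction of rounds with $L_t=1$ has mean above $7/8$ under $\mu^{(1)}$ and below $1/8$ under $\mu^{(j)}$. By Pinsker's inequality, the right side exceeds $2(3/4)^2=9/8$, a contradiction.

One of the vectors therefore has expected pull regret at least $T_0/8$. For fixed $T_0$, this expectation is continuous near that vector. A small perturbation removes the ties and gives the claim. □

### 7.6 Proof of Theorem 5.1

All statements below hold almost surely, and conditional probabilities refer to the past. Put $j=m+2$ and $Q(t)=1+|\{s\le t:L_s=m+1\}|$.

**Step 1: Convergence.** Each posterior either stops changing or concentrates at a mean below $1$. If the posterior of arm $i$ stopped changing, the conditional probability that $\xi_i(t)$ is the largest draw would stay bounded away from zero. By Lemma 8.4, arm $i$ would then be played infinitely often, a contradiction.

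Thus all empirical means converge, and the conditional probability that the draws are correctly ordered tends to $1$. By Lemma 8.4, only $o(T)$ of the first $T$ rounds are misordered. Eventually, every set of at least $m+1$ arms has empirical average below $\eta$. Hence $L_t\le m+1$ for all large $t$.

**Step 2: Low draws.** Fix $0<\varepsilon<\mu_{m+1}-\mu_j$ and $i\le m+1$. We show that only finitely many rounds have both $L_t\ge i$ and $\xi_i(t)\le\mu_i-\varepsilon$.

In rounds with $L_t\ge i$, arm $i$ is played with conditional probability tending to $1$. By Lemma 8.4, $N_i\ge k/2$ at the $k$-th such round, for large $k$. Lemma 8.3 and Pinsker's inequality then bound the conditional probability of a low draw by $e^{-k\varepsilon^2/4}$. This is summable, which proves the claim.

If arm $j$ is played in a late round, then $L_t<j$, so some arm $i\le L_t$ is left out. Consequently,
$$\xi_j(t)\ge\xi_i(t)>\mu_{L_t}-\varepsilon.\tag{11}$$

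**Step 3: Plays of arm $j$.** Fix $0<\beta<\alpha$. Since $\tau<\mu_m$, we can choose
$$\gamma_0>\frac1{d(\mu_j,\mu_m)},\qquad\gamma_1>\frac1{d(\mu_j,\mu_{m+1})},\qquad\text{with }\gamma:=\max(\gamma_0,\beta\gamma_1)<\frac1{d(\mu_j,\tau)}.$$
Take $\varepsilon$ and $c>0$ so small that $\gamma_0\,d(\mu_j,\mu_m-\varepsilon)$ and $\gamma_1\,d(\mu_j,\mu_{m+1}-\varepsilon)$ both exceed $1+c$. For large $t$, Lemma 8.3 bounds the conditional probability of $\xi_j(t)>\mu_{L_t}-\varepsilon$ by

- $t^{-1-c}$, if $L_t\le m$ and $N_j(t)\ge\gamma_0\log t$;
- $Q(t)^{-1-c}$, if $L_t=m+1$ and $N_j(t)\ge\gamma_1\log Q(t)$.

Each bound is summable over the rounds to which it applies. Lemma 8.4 and (11) give
$$N_j(T+1)\le\max\{\gamma_0\log T,\ \gamma_1\log Q(T)\}+O(1),\tag{12}$$
where the $O(1)$ term is random.

**Step 4: Forced scaling.** Suppose that $Q(T)\le T^\beta$ for arbitrarily large $T$. Choose $\tau'\in(\tau,\mu_m)$ with $\gamma\,d(\mu_j,\tau')<1$.

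For such large $T$ and every $t\in[T/2,T]$, (12) gives $N_j(t+1)\le\gamma\log T+O(1)$. Hence
$$N_j(t+1)\,d(\hat\mu_j(t+1),\tau')\le\log\frac{t+1}{N_j(t+1)},$$
which means that $b_j\ge\tau'$. Also $b_i\ge\hat\mu_i(t+1)>\tau'$ for $i\le m$. Therefore $b^{(m+1)}\ge\tau'>\tau$, and $b^{(L+1)}\ge\mu_{L+1}-o(1)$ for $L<m$.

It follows that every correctly ordered round in $[T/2,T]$ with $L_t\le m$ increases the size. Any $m+1$ consecutive correctly ordered rounds in this interval thus include one of size $m+1$. By Step 1,
$$Q(T)\ge\frac T{2(m+1)}-o(T),$$
which contradicts $Q(T)\le T^\beta$.

So $\mathrm{PReg}(T)\ge Q(T)-1>T^\beta-1$ for all large $T$. Since $\beta<\alpha$ was arbitrary, the almost sure claim follows. Fatou's lemma gives the claim in expectation. □

## 8 CONCENTRATION INEQUALITIES

We use the standard bounds $2(p-q)^2\le d(p,q)\le(p-q)^2/(q(1-q))$, the first of which is Pinsker's inequality, and the following known results.

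**Lemma 8.1 (Chernoff and Hoeffding; see [15]).** *Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli($\mu$) sequence. For $x,y>0$,*
$$\Pr[\hat\mu_n<\mu,\ n\,d(\hat\mu_n,\mu)\ge y]\le e^{-y},\qquad\Pr[\exists k\ge n:\hat\mu_k\ge\mu+x]\le e^{-2nx^2}.$$
*The second bound also holds for deviations below $\mu-x$.*

The second bound is the maximal inequality for the nonnegative supermartingale $\exp(4xk(\hat\mu_k-\mu)-2kx^2)$.

**Lemma 8.2 (Change of measure [9]).** *For any algorithm, any mean vectors $\mu,\mu'$ and any $[0,1]$-valued function $F$ of the first $T$ rounds,*
$$\sum_i\mathbb E_\mu[N_i(T+1)]\,d(\mu_i,\mu_i')\ge d\big(\mathbb E_\mu[F],\mathbb E_{\mu'}[F]\big).$$

This holds with multiple plays as well. By the chain rule, the left side is the divergence between the laws of the two histories, and the inequality is data processing.

**Lemma 8.3 (Beta tails).** *Let $\xi\sim\mathrm{Beta}(s+1,n-s+1)$ for integers $0\le s\le n$ with $n\ge1$. Then $e^{-n\,d(s/n,x)}$ bounds $\Pr[\xi\ge x]$ for $x\ge s/n$, and bounds $\Pr[\xi\le x]$ for $x\le s/n$.*

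Indeed, $\Pr[\xi\ge x]=\Pr[\mathrm{Bin}(n+1,x)\le s]\le\Pr[\mathrm{Bin}(n,x)\le s]$, and the Chernoff bound applies. The other tail is symmetric.

**Lemma 8.4 (Lévy's extension of Borel–Cantelli [18, §12.15]).** *Let $(\mathcal F_t)$ be a filtration, let $E_t\in\mathcal F_t$, and let $p_t=\Pr[E_t\mid\mathcal F_{t-1}]$. Almost surely, the following holds. If $\sum_tp_t<\infty$, only finitely many $E_t$ occur. Otherwise, $\sum_{t\le T}\mathbf 1\{E_t\}\big/\sum_{t\le T}p_t\to1$.*
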